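# Learning Convex Concepts in High Dimensions via Score Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to learn a convex set in $\mathbb R^d$ that depends on $r$ unknown directions, such as an intersection of $r$ halfspaces. For Gaussian covariates, the running time can be a fixed polynomial in $d$. For log-concave or smoothed covariates, the exponent of $d$ in existing algorithms grows with $r$. We show that access to the covariate distribution removes this growth. Given an approximate score function, $O(d\log d)$ examples and $O(d^3\log d)$ time suffice, up to a factor independent of $d$, under conditions only on moments and low-dimensional marginals. This covers the Gaussian smoothing of every distribution with bounded second moments, where the score is equivalent to a denoiser. Without the denoiser, statistical query algorithms need complexity $d^{\Omega(r)}$. For every log-concave density that can be evaluated, we reduce the dimension to $r$ in fully polynomial time. As a result, we learn $k$ arbitrary halfspaces in time $\mathrm{poly}(d)(k/\epsilon)^{O(\sqrt k)}$.

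## 1. Introduction

We observe independent copies of a labeled example $(x,y)$ satisfying

$$y=f(x)=\mathbf 1\{x\in K\},\qquad K=K+U^\perp,\qquad \dim U\le r. \tag{1}$$

The covariate $x\in\mathbb R^d$ has density $p$, called the design. The closed convex set $K$ and the subspace $U$ are unknown, and the bound $r\ge1$ is known. The goal is a classifier with error at most $\epsilon\in(0,1/2)$. An intersection of $k$ halfspaces satisfies (1) with $r\le k$.

Once $U$ is known, the problem is $r$-dimensional. One therefore hopes for *fixed-parameter tractability*: a running time equal to a fixed polynomial in $d$ times a function of the other parameters. Vempala (2010b) achieved this for Gaussian designs by principal component analysis of the positive examples. His method needs the relevant and irrelevant coordinates to be independent. It also needs restriction to a convex set to reduce variances. Both properties can fail for other designs, and Vempala and Xiao (2011) point out that the method does not extend. For general log-concave or smoothed designs, the exponent of $d$ in existing bounds grows with the complexity of the concept.

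A learner with a Gaussian design has one further advantage: it knows the design. We ask whether this advantage is the one that matters.

*Is learning convex concepts fixed-parameter tractable for a general design, when the learner has access to its score or density?*

We show that it is, provided the low-dimensional marginals of the design have no gaps.

**Main Contributions.** First, we give an algorithm that uses an approximate score and a number of examples nearly linear in $d$. The design may be multimodal, heavy-tailed and dependent, and the required score accuracy does not depend on $d$. Second, for every log-concave design with an evaluation oracle, we find a sufficient subspace of dimension at most $r$ in time $\mathrm{poly}(d,1/\epsilon)$. This includes designs that have no score, such as the uniform distribution on a convex body. Third, we prove statistical query lower bounds showing that the first result needs both the oracle and a condition on gaps.

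**Related Work.** Blum and Kannan (1997) learned a constant number of halfspaces under the uniform distribution on a ball. For Gaussian designs, Klivans et al. (2008) obtained time $d^{O(\log k)}$ at constant error, and Vempala (2010b) made the exponent of $d$ constant. For log-concave designs, Vempala (2010a) obtained $(dk/\epsilon)^{O(r)}$ when all the hyperplanes pass through the mean. Kane et al. (2013) and Diakonikolas et al. (2026) treat more general concepts with label noise, again with a growing exponent. Patel and Vempala (2026) obtain time $\exp(\widetilde O(\sqrt d))$. For smoothed sub-Gaussian designs, Chandrasekaran et al. (2024) obtain $d^{\mathrm{poly}(r/\sigma\epsilon)}$, where $\sigma$ is the smoothing level; see also Koehler and Wu (2025). These algorithms use no oracle, and several tolerate adversarial noise, which ours do not. Fixed exponents are known in special cases where the design factorizes over $U$ and $U^\perp$ (Vempala and Xiao, 2011; Diakonikolas et al., 2025b).

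A second line of work estimates index models from a known score (Stoker, 1986; Janzamin et al., 2014; Yang et al., 2017). It assumes that certain average derivatives are nondegenerate. We derive the nondegeneracy we need from convexity. Our statistic is a truncated cross-moment matrix between the score and a vector of covariates, a device used by Na et al. (2019) with covariates independent of $x$. Yuan et al. (2023) use a known density to estimate smoothed gradient outer products. The power of $d$ in their bound for polynomial links grows with the degree.

We also use several other existing ideas. Conditioning on directions already found appears, for Gaussian designs, in Chen et al. (2021) and Diakonikolas et al. (2025a). The flux in Section 2 is an analogue of the total convex influence of De et al. (2022). The reweighting in Section 5 is a splitting argument in the sense of Nummelin (1978). Our lower bound uses the hidden-subspace method of Diakonikolas et al. (2017, 2021), with moments matched on random Gaussian points as in Diakonikolas et al. (2023).

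**Notations.** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The projections onto $V$ and $V^\perp$ are $\Pi_V$ and $\Pi_V^\perp$. For a vector-valued $\phi$, the matrix $\nabla\phi$ has entries $\partial_i\phi_j$. We set $\bar x=(1,x)\in\mathbb R^{d+1}$. The constants $c,C$ and those in $O(\cdot)$ are absolute. Running times count real arithmetic operations and oracle calls, with $O(d^3)$ charged for a singular value decomposition.

## 2. Finding Relevant Directions via Stein's Identity

We first describe the statistic behind our main algorithm. The score is $S=-\nabla p/p$, set to zero where $p=0$.

**Assumption 1 (Moments).** The density $p$ is continuously differentiable. For some $J\ge1$ and every unit vector $v$,
$$\mathbb E(v^\top x)^2\le1,\qquad \mathbb E(v^\top S(x))^4\le J^4 .$$

Let $V$ be a subspace, and let $\psi:V\to[0,1]$ be continuously differentiable with bounded gradient. Define

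$$\phi(x)=\psi(\Pi_Vx)\,\bar x,\qquad A=\mathbb E\big[y\,\big(S(x)\phi(x)^\top-\nabla\phi(x)\big)\big]. \tag{2}$$

**Lemma 2 (Stein's identity).** *Under Assumption 1, $A=-\int_K\nabla(p\phi)$, and every column of $A$ lies in $U$.*

The lemma needs no independence between $\Pi_Ux$ and $\Pi_U^\perp x$. It also holds for every $V$, so an inaccurate $V$ introduces no bias outside $U$.

The difficulty is to show that $A$ reveals something new. As a warm-up, let $K$ be smooth and bounded with outer normal $\nu$, and let $\psi=1$. By the divergence theorem, $A$ determines the flux
$$\int_{\partial K}\nu(x)^\top(x-x_0)\,p(x)$$
for every $x_0$. If $x_0\in K$, convexity makes the integrand nonnegative, so nothing cancels. In Section 4 we apply this argument inside slices on which $\Pi_Vx$ is fixed. A positive flux there certifies a direction outside $V$.

We will also need to know that convex sets have little mass near their boundaries. Call $p$ *$L$-regular* if $\int_{v^\perp}\sup_tp(w+tv)\,dw\le L$ for every unit vector $v$.

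**Lemma 3.** *Assumption 1 implies that $p$ is $J$-regular. If $p$ is $L$-regular, then:*

*(a) $P(\mathbf 1_B(x)\ne\mathbf 1_B(x+h))\le2L|h|$ for every convex set $B$ and vector $h$.*

*(b) If $D(x)=\sup_i(a_i^\top x-b_i)$, where the $a_i$ are unit vectors in an $\ell$-dimensional subspace, then $P(|D(x)|\le s)\le12\ell^{3/2}Ls$ for all $s>0$.*

## 3. Overview of Results

The flux cannot detect a boundary that lies in a region of zero density. Our only other assumption excludes this. For a subspace $E$, let $p_E(w)=\int_{E^\perp}p(w+e)\,de$ be the marginal density.

**Assumption 4 (Coverage).** There is $\rho\in(0,1]$ such that every subspace $E$ with $\dim E\le2r$ contains a closed convex set $B$ with $P(\Pi_Ex\in B)\ge1-\epsilon/16$ and $p_E\ge\rho$ on $B$.

Table 1 compares our results with earlier bounds.

| Design | Access | Concept | Complexity | Source |
|---|---|---|---|---|
| Gaussian | known | convex | $\mathrm{poly}(d)F(r,\epsilon)$ | Vempala (2010b) |
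| Assumptions 1 and 4 | score | convex | $\widetilde O(d^3)\rho^{-O(1)}(rJ/\epsilon)^{O(r)}$ | Theorem 5 |
| Smoothed sub-Gaussian | none | convex | $d^{\mathrm{poly}(r/\sigma\epsilon)}$ | Chandrasekaran et al. (2024) |
| Smoothed, two moments | denoiser | convex | $\widetilde O(d^3)F(r,\epsilon,\sigma)$ | Corollary 8 |
| Smoothed, two moments | none | convex | $d^{\Omega(r)}$ for statistical queries | Theorem 14 |
| Log-concave | none | $k$ centered halfspaces | $(dk/\epsilon)^{O(r)}$ | Vempala (2010a) |
| Log-concave | density | $k$ arbitrary halfspaces | $\mathrm{poly}(d)(k/\epsilon)^{O(\sqrt r)}$ | Corollary 13 |

*Table 1: Complexity of learning model (1). The factors $F$ do not depend on $d$.*

## 4. Learning under General Designs

Suppose that we know $J$ and $\rho$ and can evaluate an approximation $\hat S$ of the score. Set
$$\delta=\frac{\epsilon}{1000\,r^2J},\qquad \theta=\rho\,\delta^{8r},\qquad \tau=\theta^{-6},\qquad n=\lceil\theta^{-30}d\log(2d)\rceil .$$

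Given $V$ with $\dim V\le r$, tile it by cubes of side $s=\delta/(2\sqrt r)$. The *cells* are the cubes that meet the centered ball of radius $1/\delta$. There are at most $\delta^{-3r}$ cells. For a cell $Q$ with center $w^Q$, let
$$\psi_Q(w)=\mathbf 1_Q(w)\prod_j\cos^2\big(\pi(w_j-w^Q_j)/s\big).$$
Then $|\nabla\psi_Q|\le2\pi r/\delta$ and $\int\psi_Q=(s/2)^{\dim V}\ge\delta^{2r}$. When $V=\{0\}$, there is one cell and $\psi_Q=1$.

Define $\phi_Q$ and $A_Q$ by (2). We estimate $A_Q$ by
$$\hat A_Q=\frac1n\sum_{i=1}^ny_i\chi(x_i)\big(\hat S(x_i)\phi_Q(x_i)^\top-\nabla\phi_Q(x_i)\big),\qquad \chi(x)=\mathbf 1\{\max(|x|,|\hat S(x)|)\le\tau\sqrt d\}.$$

The algorithm starts from a matrix $M$ with no columns and repeats the following steps.

1. Let $V$ be the span of the left singular vectors of $M$ with singular value above $\theta/8$.
2. Compute $\hat A_Q$ for all cells, using $n$ fresh examples.
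3. If $\|\Pi_V^\perp\hat A_Q\|>\theta/2$ for some $Q$, append the column $\hat A_Qu$ to $M$, where $u$ is a top right singular vector of $\Pi_V^\perp\hat A_Q$. Return to Step 1.
4. Otherwise, label each cell by majority vote among $n$ fresh examples. Output the classifier that assigns to $x$ the label of the cell containing $\Pi_Vx$, and $0$ if there is no such cell.

It aborts if $\dim V>r$ or if it has not finished within $\lfloor1/\theta\rfloor$ rounds.

**Theorem 5 (General designs).** *Consider model (1) under Assumptions 1 and 4. Suppose that*
$$\sup_{|v|=1}\mathbb E\big(v^\top(\hat S(x)-S(x))\big)^2\le(\theta^2/10)^2. \tag{3}$$
*With probability at least $0.9$, the algorithm outputs a classifier with error at most $\epsilon$. It uses $F\,d\log(2d)$ examples and $F\,d^3\log(2d)$ time, where $F=\rho^{-O(1)}(rJ/\epsilon)^{O(r)}$.*

The sample size is optimal in $d$ up to the logarithm, since one Gaussian halfspace already requires $\Omega(d)$ examples. Condition (3) is imposed one direction at a time, so the total squared error of the score may grow linearly in $d$.

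The theorem rests on two lemmas. The first shows that $V$ is sufficient unless some cell reveals a new direction. The second controls the estimation error.

**Lemma 6.** *Under Assumptions 1 and 4, let $\dim V\le r$. Either some union $G$ of cells satisfies $P(y\ne\mathbf 1_G(\Pi_Vx))\le\epsilon/4$, or some cell satisfies $\|\Pi_V^\perp A_Q\|\ge\theta$.*

**Lemma 7.** *Under the conditions of Theorem 5, fix $V$ with $\dim V\le r$ and a cell $Q$. Then $\|A_Q\|\le\delta^{-2}$ and $P(\|\hat A_Q-A_Q\|>\theta^2)\le\theta^3$.*

Gaussian smoothing gives both assumptions.

**Corollary 8 (Smoothed designs).** *Let $x=u+\sigma z$, where $z\sim N(0,I_d)$ is independent of $u$. The law of $u$ is arbitrary, subject to $\mathbb Exx^\top\preceq I$. There is a factor*
$$F=(r/\epsilon)^{O(r)}\exp\big(O(r/(\epsilon\sigma^2))\big)$$
*with the following property. Given a denoiser $\hat u$ with $\sup_{|v|=1}\mathbb E(v^\top(\hat u(x)-\mathbb E[u\mid x]))^2\le1/F$, model (1) can be learned to error $\epsilon$, with probability $0.9$, from $Fd\log(2d)$ examples in time $Fd^3\log(2d)$.*

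*If all unit projections of $u$ have sub-Gaussian norm $O(1)$, one can take $F=(r/\epsilon)^{O(r)}(2^r/\epsilon)^{O(1/\sigma^2)}$.*

## 5. Learning under Log-concave Designs

For log-concave designs we need no differentiability, and we can find the subspace in one step at a cost that does not grow with $r$. In this section, an oracle evaluates $p$ up to an unknown constant factor. We assume

$$|\mathbb Ex|\le1/100,\qquad I/2\preceq\mathrm{Cov}(x)\preceq2I. \tag{4}$$

Centering and whitening with $\mathrm{poly}(d)$ examples achieves (4) with probability $0.99$. This preserves the model and the oracle.

Let $p_\lambda$ be the density of $(1-\lambda)x$. The next lemma says that $p$ nearly dominates every small shift of $p_\lambda$.

**Lemma 9.** *Let $p$ be log-concave and satisfy (4). For $0<\lambda\le1/2$, $|h|\le\lambda/20$ and all $u$,*
$$p(u+h)\ \ge\ e^{-5d\lambda}\,p\big(u/(1-\lambda)\big)\ \ge\ e^{-7d\lambda}p_\lambda(u).$$
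*Moreover, $p$ is $200d$-regular.*

This allows us to split an observed Gaussian component off each example. For a target accuracy $\eta\in(0,1)$, set $\lambda=c\eta/d$ with $c$ small, and set $\sigma=\lambda^2$. For each example, draw $z\sim N(0,I_d)$, put $u=x-\sigma z$, and compute
$$\omega=\mathbf 1\Big\{|z|\le\frac1{20\lambda}\Big\}\;e^{-5d\lambda-\lambda|u|^2/2}\;\frac{p(u/(1-\lambda))}{p(x)} .$$
Lemma 9 gives $\omega\in[0,1]$. Let $\hat m_0,\hat m_1,\hat m_2$ be the sample means of $\omega y$, $\omega yz$ and $\omega y(zz^\top-I)$. Our estimator $V$ is the span of the eigenvectors of
$$\hat H=2\hat m_1\hat m_1^\top-\hat m_0\hat m_2$$
with eigenvalue above $\lambda^{15}$.

**Theorem 10 (Dimension reduction).** *Consider model (1) with a log-concave design satisfying (4). Using $\mathrm{poly}(d/\eta)$ examples and time, the estimator satisfies the following with probability at least $0.99$: $\dim V\le r$, and $\mathbb E|f(x)-g(\Pi_Vx)|\le\eta$ for some $g:V\to[0,1]$.*

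The theorem follows from a property of the population matrix. Define the probability density
$$q(u)=Z^{-1}e^{-5d\lambda-\lambda|u|^2/2}\,p\big(u/(1-\lambda)\big).$$
Since $\mathbb E|x|^2\le3d$, Lemma 9 and Jensen's inequality give $1-9d\lambda\le Z\le1$. For independent $u\sim q$ and $z\sim N(0,I_d)$, let $m_0,m_1,m_2$ be the expectations of $f(u+\sigma z)$ times $1$, $z$ and $zz^\top-I$. Put $H=2m_1m_1^\top-m_0m_2$.

**Lemma 11.** *The matrix $H$ is positive semidefinite, with range in $U$. If $\mathrm{tr}(\Pi_V^\perp H)\le8\lambda^{14}$, then $\mathbb E|f(x)-g(\Pi_Vx)|\le14d\lambda$ for some $g:V\to[0,1]$.*

To run a low-dimensional learner on the projected data, we need the projected concept to remain an intersection of halfspaces.

**Lemma 12.** *Let $p$ be log-concave and satisfy (4), and let $K$ be an intersection of $k$ halfspaces. Suppose that $\mathbb E|f(x)-g(\Pi_Vx)|\le(c\epsilon/d)^9$ for some $V$ and $g$, with $c$ small. Then $P(x\in K\triangle K')\le\epsilon$, where $K'$ is empty or an intersection of at most $k$ halfspaces with normals in $V$.*

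**Corollary 13 (Intersections of halfspaces).** *Let $K$ be an intersection of $k$ halfspaces whose normals span at most $r\le k$ dimensions. Under any log-concave design with an evaluation oracle, $K$ can be learned to error $\epsilon$, with probability $0.9$, in time*
$$\mathrm{poly}(d)\cdot\min\big\{(k/\epsilon)^{O(\sqrt r)},\ k^{O(r)}\mathrm{poly}(1/\epsilon)\big\}.$$

In particular, the time is $\mathrm{poly}(d,1/\epsilon)$ whenever $k=O(\log d/\log\log d)$.

## 6. Lower Bounds

A statistical query algorithm submits functions of $(x,y)$ with values in $[-1,1]$ and receives their expectations up to an additive tolerance. Given the score, the algorithm of Section 4 can be run in this model with tolerance $\theta^{O(1)}/\mathrm{poly}(d)$, because it only averages bounded functions. Without the score, a fixed exponent is impossible.

**Theorem 14 (The oracle is necessary).** *Let $r$ be sufficiently large and $d\ge r^4$. There is a family of instances of (1) with designs $x=u+z/\sqrt2$ as in Corollary 8 and $\mathbb Exx^\top=I$, such that the following holds. Every statistical query algorithm that has no design oracle and reaches error $1/4$ with probability $2/3$ on each instance uses either a tolerance below $d^{-cr}$ or at least $e^{c\sqrt d}$ queries.*

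With a denoiser, Corollary 8 learns the same instances from $r^{O(r)}d\log d$ examples. The theorem follows from a moment-matching construction.

**Lemma 15.** *There is $c_1>0$ such that, for large $r$ and $m=\lfloor c_1r\rfloor$, there are a closed convex set $K_0\subset\mathbb R^r$ and a mixture $\mu=\sum_i\pi_iN(g_i/\sqrt2,I_r/2)$ with $|g_i|^2\le1.1r$ satisfying the following. With $f_0=2\cdot\mathbf 1_{K_0}-1$, every polynomial $P$ of degree at most $m$ has*
$$\mathbb E_\mu P=\mathbb E_{N(0,I_r)}P,\qquad \mathbb E_\mu[f_0P]=0 .$$

Coverage cannot be dropped either, even when the score is exact. Let $x=(s+e)/2$, where $s$ is uniform on $\{\pm1\}^d$ and the $e_i$ are independent of $s$ and of each other, with density proportional to $(1-4r^2t^2)_+^5$. The score has independent centered coordinates with fourth moments $O(r^4)$, so Assumption 1 holds with $J=O(r)$.

For an index set $I$ of size $r$, intersect the halfspaces $2\sum_{i\in I}a_ix_i\le r-1$ over all $a\in\{\pm1\}^I$ with $\prod_i a_i=-1$. Such a constraint is violated exactly when $s_I=a$, so the label is the parity of $s_I$. These $\binom dr$ concepts are pairwise uncorrelated under one known design. For $r\le\sqrt d$, their statistical query complexity is therefore $d^{\Omega(r)}$ (Blum et al., 1994).

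## 7. Conclusion

Convex concepts can be learned with a fixed exponent of $d$ well beyond Gaussian designs, once the learner has access to the design. For smoothed designs, a denoiser replaces a statistical query complexity of $d^{\Omega(r)}$ by a sample size nearly linear in $d$. For log-concave designs, density evaluations give a polynomial-time reduction to dimension $r$.

We have not optimized the exponents. For example, our proof of Theorem 10 uses $O((d/\eta)^{36}\log 2d)$ examples. The score accuracy in (3) is exponentially small in $r$, and we do not know when polynomial accuracy suffices. Tolerating adversarial label noise is another natural next step.

## Appendix A. Proofs of Lemmas

We use the following published results.

- **Prékopa (1973).** Marginals and convolutions of log-concave functions are log-concave.
- **Brascamp and Lieb (1976).** If $\mu\propto e^{-\Phi}$ with $\nabla^2\Phi\succ0$, then $\mathrm{Var}_\mu(g)\le\mathbb E_\mu[\nabla g^\top(\nabla^2\Phi)^{-1}\nabla g]$. If $\Phi$ is $\alpha$-strongly convex, smooth or not, then $\mathrm{Var}_\mu(g)\le\alpha^{-1}\mathbb E_\mu|\nabla g|^2$.
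- **Lovász and Vempala (2007, Lemma 5.5 and Theorem 5.14).** An isotropic log-concave density on $\mathbb R^d$ satisfies $p(w)\ge2^{-d}p(0)\ge2^{-3d-4}\sup p$ for $|w|\le1/9$. For $d=1$, it is bounded by $1$.
- **Matrix Bernstein (Tropp, 2012).** Let $Y$ be a centered $d_1\times d_2$ random matrix with $\|Y\|\le b$ and $\|\mathbb EYY^\top\|,\|\mathbb EY^\top Y\|\le\kappa$. The mean of $n$ independent copies has norm above $t$ with probability at most $(d_1+d_2)\exp(-nt^2/(2\kappa+2bt/3))$.
- **Nets (Haussler and Welzl, 1987).** With probability at least $0.9$, a sample of size $CD\alpha^{-1}\log(2/\alpha)$ in $\mathbb R^D$ meets every halfspace of probability at least $\alpha$.

### A.1 Proof of Lemma 2

Since $p\ge0$, its gradient vanishes where $p=0$. Hence $pS=-\nabla p$ everywhere, and $A=-\int_K\nabla(p\phi)$. Both $p\phi$ and $\nabla(p\phi)$ are integrable, by Assumption 1 and the Cauchy–Schwarz inequality.

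Let $v\perp U$. On almost every line parallel to $v$, the function $p\phi$ and its derivative are integrable, so the derivative integrates to zero. The function $f$ is constant on each such line. Therefore $v^\top A=0$. ∎

### A.2 Proof of Lemma 3

On almost every line parallel to $v$, the density is integrable, so its supremum is at most the integral of $|\partial_vp|$. Integrating over the lines gives $\int_{v^\perp}\sup_tp\le\mathbb E|v^\top S|\le J$.

(a) A line parallel to $h$ meets $B$ in an interval. The two indicators therefore differ on a subset of the line of length at most $2|h|$. Integrate over the lines.

(b) Let $e_1,\dots,e_\ell$ be an orthonormal basis of the subspace, and suppose $|D(x)|\le s$. Some $i$ has $a_i^\top x-b_i>-2s$, and some $j$ has $|a_i^\top e_j|\ge\ell^{-1/2}$. Thus $x$ lies in the convex set $\{D\le s\}$, while one of the $2\ell$ points $x\pm3s\sqrt\ell\,e_j$ does not. Apply (a) and a union bound. ∎

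### A.3 Proof of Lemma 6

Let $E=U+V$ and $N=E\cap V^\perp$, and put $\ell=\dim N\le r$. Write $x=(w,t,e)\in V\times N\times E^\perp$. The label does not depend on $e$. Let $B'$ be the set $B$ of Assumption 4 intersected with the centered ball of radius $1/\delta$.

*Step 1: finding a mixed cell.* Call $x$ *good* if the closed $\delta$-ball in $E$ around $(w,t)$ lies in $B'$ and has a constant label. A nonempty proper closed convex subset of $E$ has the form $\{D\le0\}$, with $D$ as in Lemma 3(b), and $D$ is 1-Lipschitz. Applying that lemma to $B'$ and to $K\cap E$ gives
$$P(x\text{ is not good})\le\epsilon/16+2r\delta^2+24(2r)^{3/2}J\delta\le\epsilon/4 .$$
Every good point projects into a cell. If no cell receives good points of both labels, the first alternative holds.

Otherwise, some cell $Q$ receives a good positive point and a good negative point. Let $t_+$ and $t_-$ be their $N$-coordinates, and let $T_\pm\subset N$ be the balls of radius $\delta/2$ around $t_\pm$. Since $Q$ has diameter at most $\delta/2$,
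$$Q\times T_+\subset B'\cap K,\qquad Q\times T_-\subset B'\setminus K. \tag{5}$$
In particular, $\ell\ge1$.

*Step 2: the flux is controlled by $A_Q$.* Define
$$\mathcal I=\int_K\psi_Q(w)\,\mathrm{div}_t\big((t-t_+)\,p(w,t,e)\big)\,dx .$$
Let $v_1,\dots,v_\ell$ be an orthonormal basis of $N$, and let $u_j=(-v_j^\top t_+,v_j)\in\mathbb R^{d+1}$. Then $\phi_Q^\top u_j=\psi_Q(w)v_j^\top(t-t_+)$ and $|u_j|\le2/\delta$. Lemma 2 gives
$$\mathcal I=-\sum_jv_j^\top A_Qu_j\le(2r/\delta)\,\|\Pi_V^\perp A_Q\| . \tag{6}$$

*Step 3: the flux is large.* Use polar coordinates $t=t_++a\xi$, with $a\ge0$ and $\xi$ on the unit sphere of $N$. For $\ell=1$, this sphere carries counting measure. We have
$$a^{\ell-1}\mathrm{div}_t((t-t_+)p)=\partial_a(a^\ell p).$$
For $w\in Q$, convexity and (5) show that the ray in direction $\xi$ meets $K$ in an interval from $0$ to some $a_*(w,\xi)\in[\delta/2,\infty]$.

The integrand of $\mathcal I$ is absolutely integrable, so we may integrate along rays first. A ray with $a_*<\infty$ contributes $a_*^\ell\,p(w,t_++a_*\xi,e)$. Almost every ray with $a_*=\infty$ contributes $\lim_{a\to\infty}a^\ell p$. Every contribution is nonnegative.

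Let $\Xi$ be the set of directions from $t_+$ to points of $T_-$. For $\xi\in\Xi$, the ray leaves $K$ on a segment whose endpoints lie in $B'$, by (5). The exit point therefore lies in $B'$. After integration over $e$, such a ray contributes at least $(\delta/2)^\ell\rho$.

The ball $T_-$ has volume at least $(\delta/\sqrt r)^\ell$ and lies within distance $2/\delta$ of $t_+$. Hence $\Xi$ has surface measure at least $(\delta^2/(2\sqrt r))^\ell$. It follows that
$$\mathcal I\ge\rho\Big(\frac{\delta^3}{4\sqrt r}\Big)^{\ell}\int\psi_Q\ \ge\ \rho\,\delta^{6r}.$$
With (6), this gives $\|\Pi_V^\perp A_Q\|\ge\rho\delta^{6r+1}/(2r)\ge\theta$. ∎

### A.4 Proof of Lemma 7

For unit vectors $v$ and $u$, we have $\mathbb E(u^\top\bar x)^2\le2$ and
$$|v^\top(S\phi_Q^\top-\nabla\phi_Q)u|\le|u^\top\bar x|\,\big(|v^\top S|+2\pi r/\delta\big)+1 .$$
Apply Hölder's inequality with exponents $2,4,4$. The expectation of the right side over any event $\mathcal E$ is at most
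$$\big(\sqrt2(J+2\pi r/\delta)+1\big)P(\mathcal E)^{1/4}\le\delta^{-2}P(\mathcal E)^{1/4}.$$
Taking $\mathcal E$ to be the whole space gives $\|A_Q\|\le\delta^{-2}$.

Markov's inequality gives $P(\chi=0)\le5J^2/\tau^2$. Truncation therefore changes $A_Q$ by at most $\delta^{-3}\theta^3\le\theta^2/10$ in operator norm. Replacing $S$ by $\hat S$ then changes it by at most $\sqrt2\theta^2/10$, by (3). Thus $\|\mathbb E\hat A_Q-A_Q\|\le\theta^2/2$.

Each summand of $\hat A_Q$ equals $ab^\top$ plus a matrix of norm at most one, where $a=y\chi(\psi_Q\hat S-\nabla\psi_Q)$ and $b=\chi\bar x$. Both vectors have length at most $2\tau\sqrt d$, and both have second-moment matrices at most $\tau^2I$. The centered summands thus have norm at most $10\tau^2d$ and variance parameter at most $10\tau^4d$. Matrix Bernstein gives
$$P\big(\|\hat A_Q-\mathbb E\hat A_Q\|>\theta^2/2\big)\le(2d+1)\exp\big(-\theta^{-2}\log(2d)/100\big)\le\theta^3 .\qquad∎$$

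### A.5 Proof of Lemma 9

By (4), a point $w$ with $|w|\le1/20$ has norm below $1/9$ in isotropic coordinates. Hence $p(w)\ge2^{-3d-4}\sup p\ge e^{-5d}\sup p$. By log-concavity,
$$p(u+h)\ge p\big(u/(1-\lambda)\big)^{1-\lambda}\,p(h/\lambda)^\lambda\ge e^{-5d\lambda}p\big(u/(1-\lambda)\big).$$
The second inequality of the lemma follows from $(1-\lambda)^d\ge e^{-2d\lambda}$.

Now take $\lambda=1/(7d)$. The integral of $p$ along any line is at least $(70ed)^{-1}$ times the supremum of $p_\lambda$ on that line. Thus $p_\lambda$ is $70ed$-regular. By scaling, so is $p$. ∎

### A.6 Proof of Lemma 11

If $K$ has measure zero, then $H=0$ and $g=0$ works. Assume otherwise.

Let $F(t)=\mathbb Ef(u+\sigma z+t)$. Gaussian integration by parts gives
$$m_0=F(0),\qquad m_1=\sigma\nabla F(0),\qquad m_2=\sigma^2\nabla^2F(0).$$
Since $F$ is invariant under shifts in $U^\perp$, the range of $H$ lies in $U$.

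*Step 1: smoothing both factors.* Put $s=\sigma/\sqrt2$ and write $\sigma z=sz_1+sz_2$, with $z_1,z_2$ independent and standard Gaussian. Let $a=u+sz_1$ have density $e^{-\Phi}$, and let $\bar f(a)=\mathbb E_{z_2}f(a+sz_2)=e^{-W(a)}$.

For a convolution with $N(0,s^2I)$, the Hessian of the negative logarithm is $s^{-2}I-s^{-4}\Sigma$, where $\Sigma$ is the posterior covariance of the unsmoothed variable. For $\Phi$, the posterior is $(\lambda+s^{-2})$-strongly log-concave. The function $W$ is convex by Prékopa's theorem. With $\alpha=\lambda/2$ and $\beta=s^{-2}$, we obtain
$$\alpha I\preceq\nabla^2\Phi\preceq\beta I,\qquad 0\preceq\nabla^2W\preceq\beta I .$$
These bounds justify differentiating $F(t)=\int e^{-\Phi(a)-W(a+t)}da$ under the integral.

*Step 2: $H$ dominates the gradient outer product.* Let $\mu=e^{-\Phi-W}/m_0$. Fix a unit vector $v$ and put $\zeta=\partial_vW$. Differentiation gives
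$$v^\top Hv=\sigma^2m_0^2\Big[(\mathbb E_\mu\zeta)^2-\mathrm{Var}_\mu\zeta+\mathbb E_\mu v^\top\nabla^2Wv\Big].$$
The Brascamp–Lieb inequality gives
$$\mathrm{Var}_\mu\zeta\le\mathbb E_\mu\,v^\top\nabla^2W(\alpha I+\nabla^2W)^{-1}\nabla^2Wv\le\frac{\beta}{\alpha+\beta}\,\mathbb E_\mu v^\top\nabla^2Wv .$$
The bracket is therefore at least $(\mathbb E_\mu\zeta)^2+(\alpha/\beta)\mathrm{Var}_\mu\zeta\ge(\alpha/\beta)\mathbb E_\mu\zeta^2$. Since $\bar f\le1$,
$$m_0\mathbb E_\mu\zeta^2=\mathbb E\big[(\partial_v\bar f(a))^2/\bar f(a)\big]\ge\mathbb E(\partial_v\bar f(a))^2 .$$
Using $\sigma=\lambda^2$, we conclude that
$$H\succeq\tfrac14\lambda^9m_0\,\mathbb E\big[\nabla\bar f(a)\nabla\bar f(a)^\top\big]\succeq0. \tag{7}$$

*Step 3: sufficiency.* Let $g(w)=\mathbb E[\bar f(a)\mid\Pi_Va=w]$ and $\Delta=\mathbb E(\bar f(a)-g(\Pi_Va))^2$. The conditional laws of $a$ given $\Pi_Va$ are $\alpha$-strongly log-concave. Together with (7), this gives
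$$\Delta\le\alpha^{-1}\mathbb E|\Pi_V^\perp\nabla\bar f(a)|^2\le64\lambda^4/m_0 .$$
Also $\Delta\le\mathbb E\bar f(a)^2\le m_0$. Multiplying the two bounds gives $\Delta\le8\lambda^2$, so $\mathbb E|\bar f(a)-g(\Pi_Va)|\le3\lambda$.

It remains to pass from $(a,\bar f)$ to $(x,f)$. Lemma 9 gives $Zq(\cdot-h)\le p$ for $|h|\le\lambda/20$. Since $d\le1/\lambda$ and $c$ is small,
$$P\big(|z|>1/(20\lambda)\big)\le2^{d/2}e^{-1/(1600\lambda^2)}\le\lambda^{40}. \tag{8}$$
The laws of $a$ and $x$ are thus within $1-Z+\lambda^{40}\le10d\lambda$ in total variation. Lemma 3(a) gives $\mathbb E|f(x)-\bar f(x)|\le400d^{3/2}s\le d\lambda$. The three errors sum to at most $14d\lambda$. ∎

### A.7 Proof of Lemma 12

Write $K=\bigcap_i\{a_i^\top x\le b_i\}$ with unit vectors $a_i$. Put $\nu=c\epsilon/d$ and $u=(1-\nu)x$. By Lemma 9, $u+h$ has density at most $2p$ when $|h|\le\nu/20$. The same lemma shows that the laws of $u$ and $x$ are within $7d\nu$ in total variation. Both vectors lie in the centered ball of radius $1/\nu$ with probability at least $1-\nu$.

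If $P(u\in K)\le\epsilon/2$, take $K'=\emptyset$. Assume otherwise. Call $i$ *bad* if $|\Pi_V^\perp a_i|>\nu^4$, and let $K_1$ be the intersection of the remaining halfspaces.

*Step 1: the bad halfspaces can be removed.* For $h\perp V$ with $|h|\le\nu/20$, we have $g(\Pi_V(u+h))=g(\Pi_Vu)$. Hence $P(f(u+h)\ne f(u))\le4\nu^9$.

Apply this to the shifts $\pm\nu e_j/20$, where the $e_j$ form an orthonormal basis of $V^\perp$. If all the shifted points lie in $K$, then $u$ satisfies each bad constraint with slack at least $\nu^5/(20\sqrt d)\ge\nu^6$. Define
$$\Psi(s)=P\big(u\in K_1\text{ and }a_i^\top u\le b_i+s\text{ for all bad }i\big).$$
We have shown that $\Psi(-\nu^6)\ge\Psi(0)-8d\nu^9\ge(1-\nu^8)\Psi(0)$. The function $\Psi$ is log-concave by Prékopa's theorem, so
$$\Psi(2/\nu)\le(1-\nu^8)^{-2/\nu^7}\Psi(0)\le\Psi(0)+8\nu .$$
The set $K$ meets the ball of radius $1/\nu$, so $b_i\ge-1/\nu$ for all $i$. Every point of that ball therefore satisfies the constraints relaxed by $2/\nu$. Hence $P(u\in K_1\setminus K)\le9\nu$, and $P(x\in K_1\setminus K)\le16d\nu$.

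*Step 2: the remaining normals can be projected.* Obtain $K'$ from $K_1$ by replacing each $a_i$ with $\Pi_Va_i$. On the ball of radius $1/\nu$, each linear form changes by at most $\nu^3$. Lemma 3(b) gives
$$P(x\in K_1\triangle K')\le\nu+2400\,d^{5/2}\nu^3 .$$
The two errors sum to at most $\epsilon$ when $c$ is small. ∎

### A.8 Proof of Lemma 15

Draw $N=\lceil e^{r/1000}\rceil$ independent pairs $(g_i,s_i)$, where $g_i\sim N(0,I_r)$ and $s_i$ is an independent uniform sign. Set
$$K_0=\bigcap_{j:\,s_j=-1}\{X:\sqrt2\,g_j^\top X\le r/2\},\qquad X_i=(g_i+z)/\sqrt2,\quad z\sim N(0,I_r).$$

*Step 1: the labels are nearly $s_i$.* With probability at least $1-2Ne^{-r/800}-2N^2e^{-r/220}$, we have $|g_i|^2\in[0.9r,1.1r]$ and $|g_i^\top g_j|\le0.1r$ for all $i\ne j$. On this event, $f_0(X_i)\ne s_i$ requires $|g_j^\top z|\ge0.4r$ for some $j$. Hence $P_z(f_0(X_i)\ne s_i)\le e^{-r/20}$.

Let $\mathcal H$ be the vector of the $D=\binom{r+m}m$ orthonormal Hermite polynomials of degree at most $m$. Let $\mathcal H_0$ omit the constant. Put $\kappa=9^{m+1}$, and choose $c_1$ so that $D,\kappa\le e^{r/4000}$. Define
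$$v_i=\mathbb E_z\big(\mathcal H_0(X_i),\,f_0(X_i)\mathcal H(X_i)\big),\qquad v_i'=\mathbb E_z\big(\mathcal H_0(X_i),\,s_i\mathcal H(X_i)\big).$$
It suffices to show that $0$ is a convex combination of the $v_i$. Its coefficients are then the weights $\pi_i$.

By Markov's inequality, with probability at least $0.9$, we have $\mathbb E_z|\mathcal H(X_i)|^2\le10ND$ for all $i$. The Cauchy–Schwarz inequality then gives
$$|v_i-v_i'|\le2e^{-r/40}\sqrt{10ND}\le e^{-r/50}. \tag{9}$$

*Step 2: no hyperplane separates the origin.* Fix a unit vector $b$ and let $Y=b^\top v_1'$. Averaging over $z$ multiplies a Hermite polynomial of degree $j$ by $2^{-j/2}$. Thus $Y=P_1(g_1)+s_1P_2(g_1)$ for polynomials of degree at most $m$, with $\mathbb EY=0$ and $\mathbb EY^2\ge2^{-m}$.

Gaussian hypercontractivity, $\|P_j\|_{L^4}\le3^{m/2}\|P_j\|_{L^2}$, gives $\mathbb EY^4\le\kappa(\mathbb EY^2)^2$. Hölder's inequality then gives $\mathbb EY_+=\mathbb E|Y|/2\ge\sqrt{\mathbb EY^2/(4\kappa)}$. By the Paley–Zygmund inequality,
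$$P\big(Y\ge2^{-m/2}/(4\sqrt\kappa)\big)\ge1/(16\kappa).$$
The $v_i'$ are independent and identically distributed in $\mathbb R^{2D-1}$, and $N\ge CD\kappa\log\kappa$ for large $r$. By the net theorem, with probability at least $0.9$, every unit vector $b$ satisfies
$$\max_ib^\top v_i'\ge2^{-m/2}/(4\sqrt\kappa)>e^{-r/50}.$$
All the events above hold together with positive probability. By (9), $\max_ib^\top v_i>0$ for every unit $b$. Hence $0$ lies in the convex hull of the $v_i$. ∎

## Appendix B. Proofs of Theorems and Corollaries

### B.1 Proof of Theorem 5

There are at most $T=\lfloor1/\theta\rfloor$ rounds. Each uses fresh examples and at most $1/\theta$ cells. By Lemma 7, all the computed matrices have error at most $\theta^2$, with probability at least $1-\theta$. We work on this event.

*The dimension stays at most $r$.* By Lemma 2, each column of $M$ is within $\theta^2$ of $U$. The singular values of $M$ therefore satisfy
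$$\sum_{j>r}\sigma_j(M)^2\le T\theta^4\le\theta^3<\theta^2/64. \tag{10}$$
Hence $\dim V\le r$ in every round.

*The algorithm terminates.* Let $\Gamma=I+64\theta^{-2}MM^\top$. The columns of $M$ have length at most $2\delta^{-2}$, so (10) gives
$$\det\Gamma\le(1+256\,\theta^{-3}\delta^{-4})^r\,e^{64\theta}\le e\,\theta^{-4r}.$$
The subspace $V^\perp$ is invariant under $\Gamma$, and $\Gamma\preceq2I$ on it. A new column $b$ satisfies $|\Pi_V^\perp b|>\theta/2$. Appending it multiplies the determinant by
$$1+64\theta^{-2}\,b^\top\Gamma^{-1}b>9 .$$
If every round appended a column, we would have $9^T\le e\theta^{-4r}$. This is false, since $r\le\log(1/\theta)$ and $1/\theta\ge10^{24}$.

*The output is accurate.* In the last round, $\|\Pi_V^\perp A_Q\|\le\theta/2+\theta^2<\theta$ for every cell. By Lemma 6, some union of cells has error at most $\epsilon/4$. Majority voting minimizes the empirical error over the at most $2^{1/\theta}$ unions. By Hoeffding's inequality, all their empirical errors are accurate to $\epsilon/4$ with probability $0.99$. The output therefore has error at most $\epsilon$.

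The algorithm uses at most $(T+1)n$ examples and $\theta^{-O(1)}(nd^2+d^3)$ time. ∎

### B.2 Proof of Corollary 8

The condition $\mathbb Exx^\top\preceq I$ gives $\sigma\le1$ and $\mathbb Euu^\top\preceq I$. Differentiating the Gaussian convolution gives
$$S(x)=\mathbb E[z\mid x]/\sigma=(x-\mathbb E[u\mid x])/\sigma^2 .$$
By Jensen's inequality, Assumption 1 holds with $J=2/\sigma$. We take $\hat S(x)=(x-\hat u(x))/\sigma^2$.

Let $\dim E\le2r$. Choose $R$ so that each of $|\Pi_Ex|$ and $|\Pi_Eu|$ exceeds $R$ with probability at most $\epsilon/16$. In general $R^2=32r/\epsilon$ suffices. In the sub-Gaussian case, $R^2=O(r+\log(1/\epsilon))$ suffices. For $w\in E$ with $|w|\le R$,
$$p_E(w)=(2\pi\sigma^2)^{-\dim E/2}\,\mathbb E\,e^{-|w-\Pi_Eu|^2/(2\sigma^2)}\ge\tfrac12(2\pi)^{-r}e^{-2R^2/\sigma^2}.$$
This proves Assumption 4, with $1/\theta=(r/\epsilon)^{O(r)}e^{O(R^2/\sigma^2)}$. Apply Theorem 5, taking $F$ to be a sufficiently large fixed power of $1/\theta$. ∎

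### B.3 Proof of Theorem 10

For a function $G$ of $z$, the change of variables $x=u+\sigma z$ gives
$$\mathbb E[\omega yG(z)]=Z\,\mathbb E_{u\sim q,\,z}\big[\mathbf 1\{|z|\le1/(20\lambda)\}f(u+\sigma z)G(z)\big].$$
No mass is lost where $p(x)=0$, because Lemma 9 shows that $q(x-\sigma z)=0$ there whenever $|z|\le1/(20\lambda)$. By (8) and the Cauchy–Schwarz inequality, each entry of $\mathbb E\hat m_j$ is within $\lambda^{16}$ of the corresponding entry of $Zm_j$.

The summands have entries bounded by $\lambda^{-2}$. With $C\lambda^{-36}\log(2d)$ examples, Hoeffding's inequality bounds all entrywise deviations by $\lambda^{16}$, with probability $0.99$. Then
$$\|\hat m_j-Zm_j\|\le2d\lambda^{16}\le2c\lambda^{15}.$$
Since $\|m_j\|\le2$, we obtain $\|\hat H-Z^2H\|\le\lambda^{15}$ for small $c$.

The matrix $H$ has rank at most $r$, so Weyl's inequality gives $\dim V\le r$. Every unit vector $v\perp V$ satisfies $v^\top Hv\le2\lambda^{15}/Z^2\le8\lambda^{15}$. Hence $\mathrm{tr}(\Pi_V^\perp H)\le8\lambda^{14}$. Lemma 11 gives error at most $14d\lambda\le\eta$. ∎

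### B.4 Proof of Corollary 13

First estimate $\mathbb Ey$ to within $\epsilon/4$, and output a constant if its empirical error is at most $\epsilon/2$. Otherwise both labels have probability at least $\epsilon/4$.

We give two learners for an intersection $K'$ of at most $k$ halfspaces in $V$. Each reaches error $3\epsilon/4$ with probability $0.98$. Suppose the chosen learner draws at most $n_0$ examples. Theorem 10 and Lemma 12 give $P(x\in K\triangle K')\le\epsilon/(100n_0)$ at cost $\mathrm{poly}(dn_0/\epsilon)$. With probability $0.99$, all $n_0$ labels then agree with $K'$, so we can run the learner on the projected examples. Its error with respect to $K$ is at most $\epsilon$.

*First bound.* Patel and Vempala (2026, Theorem 3) consider any distribution supported in a ball of radius $R$ in $\mathbb R^r$. For $\gamma\in(0,1/3)$, they learn an intersection of $k$ halfspaces, with probability $0.99$, in time
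$$2^{O(\sqrt{r\log(1/\gamma)\log(k/\epsilon)})}\,\mathrm{poly}(k/(\epsilon\gamma)).$$
The error is at most $\epsilon/4$ plus the probability of lying within $\gamma R$ of a defining hyperplane.

Restrict $\Pi_Vx$ to the ball of radius $R=\sqrt{30r/\epsilon}$ by rejection. This discards mass at most $\epsilon/10$. The one-dimensional marginals of the restricted law have density at most $3$. With $\gamma=\epsilon/(24kR)$, the probability of lying near a hyperplane is at most $\epsilon/4$. The total error is below $3\epsilon/4$, and the time is $(k/\epsilon)^{O(\sqrt r)}$.

*Second bound.* Draw $n_0=\mathrm{poly}(k/\epsilon)$ examples and cover the negative ones greedily. Some halfspace of $K'$ excludes a set $\mathcal N$ containing at least a $1/k$ fraction of the remaining negatives. Sample $s=O(r)$ of the remaining negatives with replacement. Solve a linear program for a halfspace that contains all positives and none of the sampled points. This takes expected time $r^{O(r)}\cdot O(n_0)$ (Seidel, 1991).

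With probability at least $k^{-s}/2$, the sampled points lie in $\mathcal N$ and meet every halfspace containing half of $\mathcal N$. The program is then feasible, and any solution excludes at least half of $\mathcal N$. Repeat until a $1/(2k)$ fraction of the remaining negatives is excluded, and remove those points.

After $O(k\log n_0)$ removals, we have a consistent intersection of $O(k\log n_0)$ halfspaces. This class has VC dimension $\mathrm{poly}(k,\log n_0)$, so the error is at most $\epsilon/2$ with probability $0.99$ (Blumer et al., 1989). The expected time is $k^{O(r)}\mathrm{poly}(1/\epsilon)$, and we abort after 100 times this bound. ∎

### B.5 Proof of Theorem 14

We use labels in $\{\pm1\}$. Let $W\in\mathbb R^{r\times d}$ have orthonormal rows. Let $Wx$ have the law $\mu$ of Lemma 15, let the component of $x$ in $\ker W$ be an independent standard Gaussian, and set $y=f_0(Wx)$. This is an instance of (1). Its design has the form $u+z/\sqrt2$, and $\mathbb Exx^\top=I$ because $m\ge2$.

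Let $P_0$ be the law of a standard Gaussian vector with an independent uniform label. The likelihood ratio of the instance with respect to $P_0$ is $1+G_W$, where
$$G_W(x,y)=\frac{\mu(Wx)}{\gamma_r(Wx)}\big(1+yf_0(Wx)\big)-1$$
and $\gamma_r$ is the standard Gaussian density. Each component $\mu_i$ of $\mu$ satisfies $\int\mu_i^2/\gamma_r=(2/\sqrt3)^re^{|g_i|^2/3}\le e^r$. By convexity, $\mathbb E_0G_W^2\le B:=2e^r$.

By Lemma 15, for each $y$, the function $G_W(\cdot,y)$ has no Hermite component of degree at most $m$. Choose bases that diagonalize $WW'^\top$ by its singular value decomposition. Expanding in Hermite polynomials in these bases gives
$$|\mathbb E_0G_WG_{W'}|\le B\,\|WW'^\top\|^{m+1}.$$

For independent uniformly random $W,W'$, concentration on the sphere and two $1/4$-nets give
$$P(\|WW'^\top\|>d^{-1/4})\le2\cdot81^re^{-\sqrt d/8}.$$
Since $r\le d^{1/4}$, there is a family of at least $e^{\sqrt d/20}$ matrices whose pairwise products have norm at most $d^{-1/4}$. Put $t=d^{-c_1r/16}$. For large $r$, distinct members of this family satisfy $|\mathbb E_0G_WG_{W'}|\le t^2/2$.

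Suppose a query $h$ satisfies $\mathbb E_0[hG_W]>t$ for $L$ members. The Cauchy–Schwarz inequality gives $L^2t^2\le LB+L^2t^2/2$, so $L\le2B/t^2$. The same holds for $-h$. The answer $\mathbb E_0h$ is therefore valid at tolerance $t$ for all but $4B/t^2=e^{o(\sqrt d)}$ members.

Answer each query with its value under $P_0$ whenever that answer is valid. Treat the output $\hat f$ as one more query, $y\hat f(x)$, whose value under $P_0$ is zero. After at most $e^{\sqrt d/40}$ queries, all these values are valid for a $1-o(1)$ fraction of the family. On those instances the error is at least $(1-t)/2>1/4$. Averaging over the algorithm's randomness completes the proof. ∎
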